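# No Data Order Rescues SGD from Nonconvex Components on Ill-Conditioned Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With-replacement SGD minimizes a smooth, strongly convex finite sum at the same rate whether or not the individual components are convex. Without replacement, the known guarantees for nonconvex components require more epochs than the condition number $\kappa$. Kim, Cha and Yun (2025) conjectured that random reshuffling remains well behaved with fewer epochs. We show that it does not, and that no other order does either. We construct sums of $n$ functions on which *every* sequence of permutations fails for $\Omega(\kappa/\log n)$ epochs, even if it is chosen with full knowledge of the problem. Under the noise condition of the conjecture, the iterates either barely move or are thrown exponentially far, already in dimension $O(n)$. Under uniformly bounded noise, the error stays at the level that adversarial noise would cause. For bounded noise we also give matching upper bounds, so both this error level and the number of epochs are tight up to constants.

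## 1 Introduction

Stochastic gradient descent (SGD) minimizes an average

$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)$$

by steps $\mathbf x\leftarrow\mathbf x-\eta\nabla f_i(\mathbf x)$. The textbook version draws $i$ independently at each step. Implementations usually run $K$ epochs, each of which visits every component exactly once. The permutation may be redrawn in each epoch (*random reshuffling*), drawn once, fixed in advance, or optimized during training.

The textbook analysis needs convexity only of the average. Suppose that $F$ is $\mu$-strongly convex, each $f_i$ is $L$-smooth, and the gradient noise is at most $G$. Once the number of *steps* exceeds $\kappa=L/\mu$ by a logarithmic factor, with-replacement SGD has error $\tilde O(G^2/(\mu nK))$. This generality is useful. Nonconvex components with a strongly convex average arise in principal component analysis (see Allen-Zhu and Yuan, 2016), and near nondegenerate local minima of nonconvex training losses.

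Without replacement, the known guarantees for this class require the number of *epochs* to exceed $\kappa$ (Ahn et al., 2020; Kim et al., 2025). That is $n$ times more work, and is roughly what full-batch gradient descent needs. The lower bounds in Table 1 leave open whether the requirement is real. For random or optimized orders, they do not exceed the with-replacement rate.

Kim et al. (2025) showed that a badly chosen cyclic order can be exponentially unstable when $K\ll\kappa$. They noted that no upper bound for random reshuffling is known in this setting. Based on experiments, they conjectured that it "will theoretically exhibit robust convergence in this nonconvex component setting" (their Section 3.1). They also asked what the best order can achieve, and gave a positive answer for strongly convex components (their Section 3.2).

**Table 1.** Lower bounds on the optimization error with few epochs, up to constants. The initial distance is $D$, and $P$ is the relative noise level in Assumption 1. The last two rows hold for $K\le c\kappa/\log n$.

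| Paper | Order | Lower bound |
|---|---|---|
| Safran and Shamir (2021) | random | $G^2/(\mu nK)$ |
| Cha et al. (2023) | every order | $\kappa G^2/(\mu n^2K^2)$ |
| Kim et al. (2025), $P=0$ | one bad order | $G^2/(\mu K)$ |
| Kim et al. (2025), $P=3$ | one bad order | $\min\{\mu D^2,\ \frac{G^2}{L}(1+\frac{\kappa}{2nK})^n\}$ |
| **Theorem 1**, $P=3$ | every order | $\mu\min\{D^2,\ \frac{G^2}{L^2}e^{c\kappa/K}\}$ |
| **Theorem 2**, $P=0$ | every order | $G^2/\mu$ |

We show that the requirement is real, and that it follows merely from visiting each component once per epoch. Our contributions are the following:

- We refute the conjecture. Under its noise condition, an exponential lower bound like the one known for the worst order holds for all orders (Theorem 1). The bound allows the step size to change between epochs.
- Under uniformly bounded noise, we give one instance on which every order and every constant step size have error $\Omega(G^2/\mu)$ for $\Omega(\kappa/\log n)$ epochs (Theorem 2). This exceeds the with-replacement rate by a factor of $nK$, up to logarithms.
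- We show that Theorem 2 is tight. With step size at most $1/L$, no order does worse than $O(G^2/\mu)$, and random reshuffling gets below the lower bound after $O(\kappa/\log n)$ epochs (Theorem 3).

Our lower bounds concern plain SGD with a step size that is constant within each epoch. The instance in Theorem 2 has dimension exponential in $n$. The constants are very large, and we have not optimized them.

### Related Work

For convex components, random reshuffling has been analyzed by Nagaraj et al. (2019), Mishchenko et al. (2020) and many others. Liu (2026) and Chen and Zhang (2026) recently obtained guarantees for step sizes of order $1/L$, the latter up to a logarithm. Our results show that convexity of the components cannot be replaced there by strong convexity of the average. Koloskova et al. (2024) allow such step sizes for nonconvex functions, but their bounds for permutations exceed the noise level once $\eta\gg1/(nL)$. Optimized orders were studied by Rajput et al. (2022) and Lu et al. (2022). Garber et al. (2020) and Sherman et al. (2021) consider nonconvex losses with a convex sum in random-order online learning.

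Our constructions use three known devices. A coordinate of low curvature rules out small step sizes while other coordinates punish large ones, as in Safran and Shamir (2021). Exponentially many directions, one of which is bad for the realized sample, appear in Shalev-Shwartz et al. (2009), Amir et al. (2021) and Koren et al. (2022). Storing the sample in the iterate and decoding it into one of many nearly orthogonal directions is a technique of Schliserman et al. (2025). The last two devices were developed for generalization lower bounds with convex losses.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the standard basis vectors, and $(s)_+=\max\{s,0\}$. Logarithms are natural. A function is $L$-smooth if its gradient is $L$-Lipschitz. We use the problem class of Kim et al. (2025).

**Assumption 1.** $F=\frac1n\sum_i f_i$ is $\mu$-strongly convex on $\mathbb R^d$, each $f_i$ is $L$-smooth, and for all $i$ and $\mathbf x$,
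$$\|\nabla f_i(\mathbf x)-\nabla F(\mathbf x)\|\le G+P\|\nabla F(\mathbf x)\|.$$

The minimizer of $F$ is $\mathbf x^*$, and $F^*=F(\mathbf x^*)$.

**Without-replacement SGD.** Epoch $k$ takes one step of size $\eta_k$ on each component, following some permutation of $[n]$. An *order* is a sequence of such permutations. The initial point is $\mathbf x_0$, and $\mathbf x_k$ is the iterate after epoch $k$.

**With-replacement SGD.** Let $\eta\le 1/((1+2P^2)L)$, and let $i$ be uniform. Then $\mathbb E\|\nabla f_i\|^2\le(1+2P^2)\|\nabla F\|^2+2G^2$. Also, $\langle\nabla F(\mathbf x),\mathbf x-\mathbf x^*\rangle$ is at least both $\|\nabla F(\mathbf x)\|^2/L$ and $\mu\|\mathbf x-\mathbf x^*\|^2$. Expanding the square shows that the iterate $\hat{\mathbf x}$ after $T=nK$ independent steps satisfies

$$\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le e^{-\eta\mu T}\|\mathbf x_0-\mathbf x^*\|^2+2\eta G^2/\mu. \tag{1}$$

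Suppose the initial distance is $O(G/\mu)$ and $T/\log T\ge(1+2P^2)\kappa$. Then $\eta=\log T/(\mu T)$ makes this bound $O(G^2\log T/(\mu^2T))$.

## 3 Lower Bounds

In the next two theorems, $c,C>0$ are universal constants. Both statements are deterministic, so they also cover randomized and adaptive choices of the order and the step sizes.

**Theorem 1 (Relative Noise Lower Bound).** *Let $n\ge C$, $\kappa\ge C$ and $G,D>0$. There are an instance of dimension $d\le202n$ satisfying Assumption 1 with $P=3$, and a point $\mathbf x_0$ with $\|\mathbf x_0-\mathbf x^*\|=D$, with the following property. For every $K\le c\kappa/\log n$, every order, and all step sizes $2/L\ge\eta_1\ge\dots\ge\eta_K\ge0$,*

$$\|\mathbf x_K-\mathbf x^*\|\ \ge\ \frac12\min\Big\{D,\ \frac GL\,e^{c\kappa/K}\Big\}.$$

*There is also an instance of dimension $d\le2^n$ for which this holds with arbitrary $\eta_1,\dots,\eta_K\in[0,2/L]$. On that instance, every epoch with $\eta_k\ge C\log n/(nL)$ ends at distance at least $\frac GLe^{c\eta_kLn}$ from $\mathbf x^*$.*

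We describe the instances in normalized units (see Appendix A.1). Let $a=1/100$, $\beta=n^{-2}$ and $m=\lceil n/3\rceil$. Let $\mathcal S$ be the family of $m$-element subsets of $[n]$, and put

$$c_{i,S}=1-\tfrac nm\mathbf 1\{i\in S\}.$$

Thus $\sum_ic_{i,S}=0$, with $c_{i,S}=1$ for $i\notin S$ and $c_{i,S}\in[-2,-1]$ for $i\in S$. Fix an odd $C^2$ function $\omega$ with $0\le\omega'\le1$ that is the identity on $[-\frac12,\frac12]$ and constant on $[1,\infty)$. In particular, $|\omega|\le1$.

Each $S\in\mathcal S$ is given a unit vector $\mathbf w_S$, a function $A_S$, and a family $\Lambda_S$ of linear forms in $\mathbf u\in\mathbb R^n$. There are two versions:

- **Large version.** The $\mathbf w_S$ are the standard basis of $\mathbb R^{\mathcal S}$. We set $A_S(\mathbf y)=y_S$ and $\Lambda_S=\{u_i-u_j: i\in S,\ j\notin S\}$.
- **Small version.** The $\mathbf w_S\in\mathbb R^{200n}$ have pairwise inner products at most $1/8$. We set $A_S(\mathbf y)=(4\langle\mathbf w_S,\mathbf y\rangle-3\|\mathbf y\|)_+$ and $\Lambda_S=\{u_i-2u_j+u_l: i\in S,\ j,l\notin S\}$.

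Define $b_S(\mathbf u)=\big(1+\sum_{\ell\in\Lambda_S}\ell(\mathbf u)^{-2}\big)^{-1}$ if all forms in $\Lambda_S$ are positive at $\mathbf u$, and $b_S(\mathbf u)=0$ otherwise. In both versions, $\Lambda_S$ contains every $u_i-u_j$ with $i\in S$ and $j\notin S$. Hence at most one $b_S(\mathbf u)$ is nonzero, and its set $S$ marks the $m$ largest entries of $\mathbf u$. Let

$$g_i(\mathbf u,\mathbf y)=\frac a2\|\mathbf u\|^2-u_i-\beta\sum_Sb_S(\mathbf u)\,\omega(\langle\mathbf w_S,\mathbf y\rangle).$$

With $\mathcal K=\{(\mathbf y,z):\|\mathbf y\|\le z\}$, the components for Theorem 1 are

$$f_i(\mathbf u,\mathbf y,z)=g_i(\mathbf u,\mathbf y)+\frac12\|\mathbf y\|^2-\frac58\sum_Sc_{i,S}A_S(\mathbf y)^2+\frac\mu2z^2+\frac18\operatorname{dist}\big((\mathbf y,z),\mathcal K\big)^2. \tag{2}$$

Bounded noise rules out exponential growth, but it can still prevent progress.

**Theorem 2 (Bounded Noise Lower Bound).** *Let $n\ge C$, $\kappa\ge C$ and $G>0$. There are an instance of dimension $d\le2^n$ satisfying Assumption 1 with $P=0$, and a point $\mathbf x_0$ with $F(\mathbf x_0)-F^*\le G^2/\mu$, with the following property. For every $K\le c\kappa/\log n$, every order, and every constant step size $\eta>0$,*

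$$F(\mathbf x_K)-F^*\ \ge\ c\,\frac{G^2}{\mu}.$$

*If $\eta\le2/L$, then every convex combination of $\mathbf x_0,\dots,\mathbf x_K$ is at distance at least $cG/\mu$ from $\mathbf x^*$. If $C\log n/(nL)\le\eta\le2/L$, then both conclusions hold for all $K$.*

This instance uses the large version of $g_i$. Let $U$ be the Huber function, equal to $s^2/2$ for $|s|\le1$ and to $|s|-\frac12$ otherwise. For $\mathcal A\subseteq\mathcal S$, define

$$V_{\mathcal A}(\mathbf y)=\max\Big\{\langle\mathbf s,\mathbf y\rangle-\tfrac12\|\mathbf s\|^2:\ \operatorname{supp}\mathbf s\subseteq\mathcal A,\ \|\mathbf s\|_\infty\le1,\ \|\mathbf s\|\le2\sqrt n\Big\}.$$

This function equals $\sum_{S\in\mathcal A}U(y_S)$ on sufficiently sparse vectors, and its gradient is bounded everywhere. Write $V=V_{\mathcal S}$ and $V_i=V_{\{S:\,i\in S\}}$, and set

$$W_i=\frac nm\Big(\frac1n\sum_jV_j-V_i\Big),\qquad N=\frac{V+n}{\sqrt n}.$$

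With $M=10^{11}$, $\varepsilon=1/2000$ and $\zeta=\varepsilon\sqrt n/(24\mu)$, the components are

$$\begin{aligned}f_i(\mathbf u,\mathbf y,z,v)={}&g_i(\mathbf u,\mathbf y)+\frac\mu2\big(\|\mathbf y\|^2+z^2\big)+M\sum_SU(y_S)+\frac L2v^2\\&-W_i(\mathbf y)\Big(M+1+\varepsilon\,\omega\Big(\frac{z-\zeta}{N(\mathbf y)}\Big)\Big).\end{aligned} \tag{3}$$

The proofs, given in Appendices A.2 and A.3, share one mechanism. The block $\mathbf u$ records which set $S$ of indices was visited most recently, and $b_S$ adds a tiny *seed* to $\mathbf y$ in direction $\mathbf w_S$. Components outside $S$ push this direction outward, and components in $S$ pull it back. The pull wins on average, so $F$ is strongly convex. But no index of $S$ can recur before the epoch ends, so the seed grows unopposed.

In (2), the grown seed drives the flat coordinate $z$ far away, and $z$ returns only slowly. In (3), the grown seeds push $z$ back toward the non-optimal value $\zeta$ in every epoch. The main difficulty there is to show that the next permutation cannot use the same seeds to reverse the push.

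**Remark 1 (Size of the Separation).** Take $\kappa=n$ and $K=\lceil\sqrt n\,\rceil$, with $D=G/\mu$ in Theorem 1. On the instances above, with any constant $\eta\le2/L$, every order leaves squared distance $\Omega(G^2/\mu^2)$. By (1), the same number of with-replacement steps achieves $\tilde O(n^{-3/2})\cdot G^2/\mu^2$.

## 4 Matching Upper Bounds

**Theorem 3 (Bounded Noise Upper Bounds).** *Suppose Assumption 1 holds with $P=0$ and $n\ge2$, and let $\Delta=F(\mathbf x_0)-F^*$. For every order and every constant step size $\eta\le1/L$,*

$$F(\mathbf x_K)-F^*\le e^{-\eta\mu nK}\Delta+\frac{G^2}{2\mu}.$$

*Random reshuffling with $\eta=\log n/(2nL)$ satisfies*

$$\mathbb E[F(\mathbf x_K)]-F^*\le\exp\Big(-\frac{K\log n}{2\kappa}\Big)\Delta+\frac{6\log n}{\sqrt n}\cdot\frac{G^2}\mu.$$

The proof is in Appendix A.4. The first bound is the standard guarantee for gradient descent with adversarial errors of size $G$. Theorem 2 says that, with few epochs, the best order improves on it by at most a constant factor.

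The second bound uses the swapping argument of Nagaraj et al. (2019). For large $n$ and $\Delta\le G^2/\mu$, it falls below the bound of Theorem 2 after $O(\lceil\kappa/\log n\rceil)$ epochs. The threshold is therefore sharp, including the logarithm.

## 5 Discussion

With independent sampling, the curvature of individual components averages out at every step. Without replacement, it averages out only over a full epoch, and the iterate can remember enough to exploit the delay. In the worst case, SGD then needs nearly as many epochs as gradient descent needs steps, however the data are ordered.

Three questions remain. The first is whether Theorem 2 holds in polynomial dimension, and how small the dimension must be for reshuffling to recover the with-replacement rate. The second is whether Theorem 2 extends to varying step sizes. The third is which conditions weaker than convexity of the components exclude the mechanism used here.

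## References

- K. Ahn, C. Yun and S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.
- Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. ICML, 2016.
- I. Amir, T. Koren and R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.
- Z. Chen and Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.
- D. Garber, G. Korcia and K. Levy. Online convex optimization in the random order model. ICML, 2020.
- Y. Kim, J. Cha and C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. ICML, 2025. arXiv:2506.04126.
- A. Koloskova, N. Doikov, S. Stich and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. ICML, 2024.
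- T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.
- Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.
- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.
- D. Nagaraj, P. Jain and P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML, 2019.
- S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? ICLR, 2022.
- I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.
- M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. ALT, 2025.
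- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. COLT, 2009.
- U. Sherman, T. Koren and Y. Mansour. Optimal rates for random order online optimization. NeurIPS, 2021.

## Appendix A: Proofs

### A.1 Conventions for the Lower Bounds

Let $L_0\ge10M$ be a universal constant that dominates the smoothness and noise constants found below. We prove the lower bounds for $L=L_0$, $\mu=L_0/\kappa$ and $G=G_0$. Here $G_0=L_0$ in Theorem 1, and $G_0=L_0\sqrt n$ in Theorem 2.

For general parameters, replace $f_i(\mathbf x)$ by $\frac L{L_0}\lambda^2f_i(\mathbf x/\lambda)$, where $\lambda=GL_0/(G_0L)$. This multiplies iterates by $\lambda$ and step sizes by $L_0/L$, and it preserves $\kappa$ and $P$.

By taking $C$ large, we may assume that $\mu\le1/400$ and that $n$ exceeds any given constant. Unless stated otherwise, step sizes are at most $2/L_0\le1/(5M)$. Let

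$$\eta_\star=10^4\log n/n.$$

For small enough $c$, the condition $K\le c\kappa/\log n$ implies

$$\mu\eta_\star nK\le1/200. \tag{4}$$

Within an epoch, the indices are $i_0,\dots,i_{n-1}$, and $\mathbf u(t),\mathbf y(t),z(t)$ is the state after $t$ steps. A superscript $+$ denotes the value after one step. For $t\ge m$, let $S_t=\{i_{t-m},\dots,i_{t-1}\}$. Since the indices are distinct,

$$i_{t'}\notin S_t\qquad\text{for }t\le t'\le n-1. \tag{5}$$

Let $\mathbf u^*$ be the vector with all entries $1/(an)$. In an epoch with step size $\eta$, put

$$q=1-\eta a,\qquad \Gamma=\eta q^{m-1},\qquad\bar{\mathbf u}(t)=\eta\sum_{\tau<t}q^{t-1-\tau}\mathbf e_{i_\tau}.$$

The nonzero entries of $\bar{\mathbf u}(t)$ are $\eta,\eta q,\dots,\eta q^{t-1}$. Since $m-1\le n/3$,

$$\eta e^{-0.35\eta an}\le\Gamma\le1. \tag{6}$$

All our functions have locally Lipschitz gradients. Hessian bounds that hold almost everywhere therefore imply the corresponding smoothness and strong convexity.

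### A.2 Proof of Theorem 1

**The small version is well defined.** Draw the $\mathbf w_S$ as independent normalized sign vectors. By Hoeffding's inequality, some pair has inner product above $1/8$ with probability at most $4^ne^{-200n/128}<1$. So suitable vectors exist.

The set $\{A_S>0\}$ is the open convex cone of half-angle $\arccos\frac34$ around $\mathbf w_S$. These cones are disjoint, because $\cos(2\arccos\frac34)=\frac18$. Inside the cone of $S$, let $s=1-A_S/\|\mathbf y\|\in[0,1)$. Then

$$\nabla\tfrac12A_S^2=A_S\Big(4\mathbf w_S-\frac{3\mathbf y}{\|\mathbf y\|}\Big),\qquad\big\|\nabla\tfrac12A_S^2\big\|=(1-s)\sqrt{1+6s}\,\|\mathbf y\|\le1.2\|\mathbf y\|.$$

The gradient tends to zero at the boundary of the cone, and the Hessian is $O(1)$ because $A_S\le\|\mathbf y\|$. On the ray through $\mathbf w_S$, the gradient equals $\mathbf y$.

**Assumption 1 holds in both versions.** By the above and Lemma 1, each $f_i$ in (2) is $O(1)$-smooth. The terms containing $c_{i,S}$ cancel in $F$. The distance term is convex, and the term containing $\beta$ has Hessian $O(\beta)$. Since $\mu\le a/2$, the function $F$ is $\mu$-strongly convex for large $n$. Its gradient vanishes at $\mathbf x^*=(\mathbf u^*,\mathbf 0,0)$.

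Projection onto $\mathcal K$ multiplies $\mathbf y$ by a number in $[0,1]$. Thus the $\mathbf y$-gradient of the distance term is a nonnegative multiple of $\mathbf y$, and $\|\nabla F\|\ge\|\mathbf y\|-\beta$. It follows that

$$\|\nabla f_i-\nabla F\|\le1+\tfrac54\cdot2\cdot1.2\,\|\mathbf y\|\le2+3\|\nabla F\|.$$

**The flat coordinate.** Start at $\mathbf x_0=(\mathbf u^*,\mathbf 0,D)$. For $z\ge0$, the gradient of the distance term is $\frac18(\|\mathbf y\|-z)_+\,(\mathbf y/\|\mathbf y\|,-1)$, read as zero at $\mathbf y=\mathbf 0$. Hence $z^+=(1-\eta\mu)z+\frac\eta8(\|\mathbf y\|-z)_+$. So $z$ stays nonnegative, and

$$z^+\ge\max\big\{(1-\eta\mu)z,\ \tfrac\eta8\|\mathbf y\|\big\}. \tag{7}$$

Let $\bar\eta=1/(2\mu nK)$. By (4) we have $\bar\eta\ge\eta_\star$. Also $\bar\eta n=\kappa/(2L_0K)$.

**The large version.** For some $\theta\in[0,1]$ depending on the state,

$$y_S^+=\Big(1+\eta\big(\tfrac54c_{i,S}-1-\tfrac\theta8\big)\Big)y_S+\eta\beta b_S(\mathbf u)\omega'(y_S).$$

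The multiplier is always positive, so $\mathbf y\ge0$ throughout. For $i\notin S$, it is at least $1+\eta/8\ge e^{\eta/9}$.

Consider an epoch with step size $\eta\ge\eta_\star$. Let $t=\lceil n/2\rceil$ and $S=S_t$. If $y_S(t)\le\frac12$, Lemma 2 gives $y_S(t+1)\ge e^{-\eta n/100}$. Otherwise $y_S(t+1)\ge\frac12$ by (5), and the same bound holds. At least $0.45n$ further steps occur before time $n-1$, and by (5) all of them use indices outside $S$. Together with (7), this gives

$$\|\mathbf y(n-1)\|\ge e^{0.04\eta n},\qquad z(n)\ge\tfrac\eta8e^{0.04\eta n}\ge e^{\eta n/40}. \tag{8}$$

This proves the last claim of the theorem.

By (7) and Bernoulli's inequality, a run of at most $K$ epochs with step sizes below $\bar\eta$ reduces $z$ by a factor of at most two. Apply this after the last epoch with $\eta_k\ge\bar\eta$, or from the start if there is none. The final value of $z$ is then at least $\frac12\min\{D,e^{\bar\eta n/40}\}$, as required.

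**The small version.** If $\eta_1<\bar\eta$, then all step sizes are below $\bar\eta$, and the final $z$ is at least $D/2$. So assume $\eta=\eta_1\ge\bar\eta$, and consider the first epoch.

We show by induction that $\mathbf u(t)=q^t\mathbf u^*+\bar{\mathbf u}(t)$. The forms in $\Lambda_S$ vanish on constant vectors, so they may be evaluated at $\bar{\mathbf u}(t)$. Wherever $b_S$ vanishes, so does its gradient.

- **$t<m$.** The $m$-th and $(m+1)$-th largest entries are equal. All $b_S$ vanish, and $\mathbf y$ remains $\mathbf 0$.
- **$t=m$.** For $S=S_m$, all forms in $\Lambda_S$ are at least $\Gamma$, so $b_S\ge\Gamma^2/n^3$. The update of $\mathbf u$ is unaffected, since $\omega(0)=0$. By (6), $\mathbf y(m+1)=\rho\mathbf w_S$ with $\rho\ge n^{-8}e^{-0.7\eta an}\ge e^{-\eta n/100}$.
- **$m<t\le n-1$.** Only $b_{S_t}$ could be nonzero. The form with $(i,j,l)=(i_{t-m},i_{t-m-1},i_t)$ equals $\Gamma-2q\Gamma<0$. So all $b_S$ vanish.

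After time $m$, the vector $\mathbf y$ therefore stays on the ray through $\mathbf w_{S_m}$. By (5), it grows by a factor of at least $1+\eta/8$ per step, so (8) holds for the first epoch. By (4) we have $\mu K\le1/200$. Since later step sizes are at most $\eta$, inequality (7) shows that the final $z$ is at least

$$e^{\eta n/40}(1-\eta\mu)^{nK}\ge e^{\eta n(1/40-2\mu K)}\ge e^{\bar\eta n/80}.\qquad\blacksquare$$

### A.3 Proof of Theorem 2

**Assumption 1 holds.** The gradient of $V_{\mathcal A}$ is the maximizer in its definition, which is the projection of $\mathbf y$ onto the constraint set. It is thus $1$-Lipschitz and has norm at most $2\sqrt n$. Also $0\le V_{\mathcal A}\le V$. Consequently,

$$|W_i|\le3\sqrt nN,\qquad\|\nabla W_i\|\le12\sqrt n,\qquad\|\nabla^2W_i\|\le6,$$
$$N\ge\sqrt n,\qquad\|\nabla N\|\le2,\qquad\|\nabla^2N\|\le1/\sqrt n.$$

Write $h=(z-\zeta)/N$. The derivatives of $\omega$ vanish for $|h|\ge1$. So, as a function of $(\mathbf y,z)$, the quantity $\omega(h)$ has gradient $O(1/N)$ and Hessian $O(1/(\sqrt nN))$. By the product rule, the second line of (3) has gradient $O(M\sqrt n)$ and Hessian $O(M)$. With Lemma 1, this shows that each $f_i$ is $L_0$-smooth.

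Since $\sum_iW_i=0$, the second line of (3) cancels in $F$. Hence $\|\nabla f_i-\nabla F\|\le1+O(M\sqrt n)\le G_0$. By Lemma 1, the negative curvature of the term containing $\beta$ is absorbed by $\frac a4\|\mathbf u\|^2+M\sum_SU(y_S)$. So $F$ is $\mu$-strongly convex, its minimizer is $(\mathbf u^*,\mathbf 0,0,0)$, and

$$F-F^*\ge\tfrac\mu2z^2+\tfrac{L_0}2v^2.$$

Start at $\mathbf x_0=(\mathbf u^*,\mathbf 0,\zeta,\zeta\sqrt{\mu/L_0})$. The initial error is $\mu\zeta^2\le G_0^2/\mu$, and $\zeta$ is a constant multiple of $G_0/\mu$.

If $\eta>2/L_0$, then $|v|$ never decreases, and the error stays at least $\mu\zeta^2/2$. For $\eta\le2/L_0$, all claims follow once we show that $z\ge\zeta/2$ at the end of each epoch. Define the *lag* $r=\zeta-z$. It starts at zero and obeys

$$r^+=(1-\eta\mu)r+\eta(\mu\zeta-J),\qquad J=\varepsilon\,\omega'(h)\frac{W_i}N,\qquad\mu\zeta+|J|\le4\varepsilon\sqrt n. \tag{9}$$

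**Small step sizes.** If $\eta<\eta_\star$, then (9) and (4) give $r\le4\varepsilon\sqrt n\,\eta_\star nK=96\zeta\mu\eta_\star nK\le\zeta/2$ throughout.

**The remaining step sizes.** From now on, $\eta_\star\le\eta\le2/L_0$, and $K$ is arbitrary. Define

$$\alpha_t=\eta(1-\eta\mu)^{n-1-t},\qquad H=\sum_{t=0}^{n-1}\alpha_t=\frac{1-(1-\eta\mu)^n}\mu.$$

Then $200\le\frac12\min\{\eta n,1/\mu\}\le H\le1/\mu$.

Let $p=U'$. Call $\mathbf y$ *sparse* if $\mathbf y\ge0$ and $\sum_Sp(y_S)\le3n$. At such a point, the vector $(p(y_S))_S$ has norm below $2\sqrt n$, so the Euclidean constraint in $V_{\mathcal A}$ is inactive. Thus $V_{\mathcal A}$ has the same value and gradient as $\sum_{S\in\mathcal A}U(y_S)$. In particular,

$$W_i=V-\tfrac nmV_i,\qquad\partial W_i/\partial y_S=c_{i,S}\,p(y_S).$$

A step from a sparse point therefore has the form

$$y_S^+=(1-\eta\mu)y_S+\eta\gamma_S\,p(y_S)+\sigma_S,\qquad\sigma_S=\eta\beta b_S(\mathbf u)\omega'(y_S), \tag{10}$$

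where

$$\gamma_S=c_{i,S}\big(M+1+\varepsilon\omega(h)\big)-M-\varepsilon h\,\omega'(h)\frac{W_i}{\sqrt nN}.$$

The last term has magnitude at most $3\varepsilon$. Hence

$$\gamma_S\in[\tfrac34,\tfrac54]\ \text{ if }i\notin S,\qquad\gamma_S\in[-4M,-M]\ \text{ if }i\in S. \tag{11}$$

Lemma 3 shows that every iterate is sparse, with $\|\mathbf y\|_\infty\le6H$ and $\|\mathbf y\|_1\le18nH$. Lemma 4 shows that $V(\mathbf y(t))\ge nH/200\ge n$ for $t\ge4n/5$ in every epoch.

**The backward push is small.** Fix an epoch, and let $Q_t=\sum_{S\ni i_t}p(y_S(t))$. Summing (10) over $S$ gives

$$\|\mathbf y(t+1)\|_1\le(1-\eta\mu)\|\mathbf y(t)\|_1+5\eta n-\eta MQ_t.$$

Unrolling this and using $\|\mathbf y(n)\|_1\ge0$ yields $M\sum_t\alpha_tQ_t\le23nH$. Since $U(s)\le s\,p(s)$, we have $V_{i_t}(\mathbf y(t))\le6HQ_t$. Define

$$R=\tfrac12\mu\zeta H=\frac{\varepsilon\sqrt nH}{48}\le\frac\zeta2.$$

By the choice of $M$,

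$$\frac{6\varepsilon}R\sum_t\alpha_tV_{i_t}(\mathbf y(t))\le\frac{288}{\sqrt nH}\cdot\frac{138\,nH^2}M\le\frac R4. \tag{12}$$

**The lag stays small.** We show that $r(0)\le R$ implies $r(n)\le R$. By induction over epochs, this completes the proof.

By (9), $r(t)\le R+4\varepsilon\sqrt nH\le5\varepsilon\sqrt nH$ throughout the epoch. Consider a step $t$ with $r(t)>R/2$.

- If $\omega'(h)\ne0$, then $N>r(t)>R/2$.
- If $t\ge4n/5$, then $N\ge\sqrt nH/200$. Thus $|h|\le1000\varepsilon=\frac12$ and $\omega'(h)=1$. Moreover, $V\ge n$ gives $V/N\ge\sqrt n/2$.

Since $W_i\ge V-3V_i$, the value $J_t$ of $J$ at any such step satisfies

$$J_t\ge\frac{\varepsilon\sqrt n}2\mathbf 1\{t\ge4n/5\}-\frac{6\varepsilon}RV_{i_t}(\mathbf y(t)).$$

The weights $\alpha_t$ are nondecreasing, and at least $n/6$ steps have $t\ge4n/5$. These steps therefore carry at least one sixth of the weight of any suffix of the epoch. Recall that $\mu\zeta=\varepsilon\sqrt n/24$. Using (12), if $r(t)>R/2$ for all $t_1\le t\le n-1$, then

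$$\sum_{t\ge t_1}\alpha_t(\mu\zeta-J_t)\le-\mu\zeta\sum_{t\ge t_1}\alpha_t+\frac R4. \tag{13}$$

There are two cases.

- **$r(t)>R/2$ for all $t\le n-1$.** Then (9) and (13) give $r(n)\le R-2R+R/4\le R$.
- **Otherwise.** Let $t_0\le n-1$ be the last time with $r(t_0)\le R/2$. Then $r(t_0+1)\le R/2+4\eta\varepsilon\sqrt n\le3R/4$, because $\eta\le H/768$. Applying (13) with $t_1=t_0+1$ gives $r(n)\le R$. $\blacksquare$

### A.4 Proof of Theorem 3

Let $\boldsymbol\xi_i=\nabla f_i-\nabla F$. This map is $2L$-Lipschitz and has norm at most $G$. For $\eta\le1/L$, smoothness gives

$$F(\mathbf x^+)\le F(\mathbf x)-\tfrac\eta2\|\nabla F(\mathbf x)\|^2+\tfrac\eta2G^2.$$

Combining this with $\|\nabla F\|^2\ge2\mu(F-F^*)$ proves the first bound.

Now let $\eta=\log n/(2nL)\le1/(4L)$ and $\nu=\log n/\sqrt n\le1$. Condition on the start of an epoch. Let $\mathbf x$ be the iterate after $t$ steps of that epoch. Then

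$$F(\mathbf x^+)\le F(\mathbf x)-\tfrac{3\eta}4\|\nabla F(\mathbf x)\|^2-\eta\langle\nabla F(\mathbf x),\boldsymbol\xi_{i_t}(\mathbf x)\rangle+L\eta^2G^2.$$

Draw $j\in[n]$ uniformly and independently, and exchange $j$ and $i_t$ in the permutation. The result is again a uniform permutation. Let $\mathbf x'$ be its iterate after $t$ steps. The two prefixes differ in at most one position, so

$$\|\mathbf x'-\mathbf x\|\le2\eta G(1+\eta L)^n\le\nu G/L.$$

The pair $(\mathbf x',j)$ has the same law as $(\mathbf x,i_t)$, while $\mathbb E\langle\nabla F(\mathbf x),\boldsymbol\xi_j(\mathbf x)\rangle=0$. Therefore

$$\big|\mathbb E\langle\nabla F(\mathbf x),\boldsymbol\xi_{i_t}(\mathbf x)\rangle\big|\le\nu G^2+2\nu G\,\mathbb E\|\nabla F(\mathbf x)\|\le5\nu G^2+\tfrac14\mathbb E\|\nabla F(\mathbf x)\|^2.$$

Since $L\eta\le\nu$, we obtain $\mathbb E[F(\mathbf x^+)-F^*]\le(1-\eta\mu)\mathbb E[F(\mathbf x)-F^*]+6\eta\nu G^2$. Iterating proves the second bound. $\blacksquare$

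## Appendix B: Technical Lemmas

**Lemma 1.** *In both versions, $b_S$ has a $72$-Lipschitz gradient, and $\|\nabla b_S\|\le6\sqrt{b_S}$. Where $\ell_{\min}=\min_{\ell\in\Lambda_S}\ell(\mathbf u)$ is positive,*

$$\frac{\min\{1,\ell_{\min}\}^2}{1+|\Lambda_S|}\le b_S(\mathbf u)\le\min\{1,\ell_{\min}\}^2.$$

*The function $B=\beta\sum_Sb_S(\mathbf u)\omega(\langle\mathbf w_S,\mathbf y\rangle)$ has Hessian $O(\beta)$ almost everywhere. In the large version, its second derivative in a direction $(\dot{\mathbf u},\dot{\mathbf y})$ has magnitude at most $O(\beta)\big(\|\dot{\mathbf u}\|^2+\sum_{S:|y_S|<1}\dot y_S^2\big)$.*

*Proof.* The two-sided bound follows from the definition. On the open convex cone where $b_S>0$, write $b_S=1/Z$. Each form has norm at most $3$ and satisfies $1/\ell\le\sqrt Z$. Along a unit direction, this gives $|Z'|\le6Z^{3/2}$ and $0\le Z''\le54Z^2$. Hence

$$|b_S'|\le6\sqrt{b_S},\qquad b_S''=\frac{2Z'^2}{Z^3}-\frac{Z''}{Z^2}\in[-54,72].$$

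Both $b_S$ and its gradient tend to zero at the boundary of the cone. So the extension by zero has a $72$-Lipschitz gradient. The claims about $B$ follow from the product rule, because the cones are disjoint and $\omega'=\omega''=0$ outside $(-1,1)$. $\blacksquare$

**Lemma 2.** *In the large version, suppose $\mathbf u$ starts at $\mathbf u^*$ and is updated using $\nabla_{\mathbf u}g_i(\mathbf u,\mathbf y)$, with arbitrary values of $\mathbf y$. In every epoch with step size $\eta\ge\eta_\star$,*

$$\eta\beta\,b_{S_t}(\mathbf u(t))\ge e^{-\eta n/100}\qquad\text{for }n/2\le t\le n-1.$$

*Proof.* Let $\operatorname{gap}(\mathbf u)$ be the difference between the $m$-th and $(m+1)$-th largest entries of $\mathbf u$. It is $2$-Lipschitz in the maximum norm. By Lemma 1,

$$\|\mathbf u^+-q\mathbf u-\eta\mathbf e_i\|\le6\eta\beta\min\{1,\operatorname{gap}(\mathbf u)\}.$$

In particular, $\|\mathbf u\|_\infty\le2/a$ at all times.

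Let $\delta_t=\|\mathbf u(t)-\bar{\mathbf u}(t)\|_\infty$. Since $\operatorname{gap}(\bar{\mathbf u}(t))\le\Gamma$,

$$\delta_{t+1}\le q\delta_t+6\eta\beta(\Gamma+2\delta_t)\le(1-0.9\eta a)\delta_t+6\eta\beta\Gamma.$$

Thus $\delta_t\le\frac2ae^{-0.9\eta at}+\frac7a\beta\Gamma$. We have $\eta\ge1/n$ and $e^{0.1\eta an}\ge n^{10}$. For $t\ge n/2$, inequality (6) then gives

$$\frac{\delta_t}\Gamma\le\frac{2n}ae^{-0.1\eta an}+\frac7{an^2}\le\frac a{4n}\le\frac{\eta a}4.$$

The smallest form in $\Lambda_{S_t}$ equals $\eta a\Gamma$ at $\bar{\mathbf u}(t)$. So every form in $\Lambda_{S_t}$ is at least $\eta a\Gamma/2$ at $\mathbf u(t)$. By Lemma 1 and (6),

$$\eta\beta\,b_{S_t}(\mathbf u(t))\ge\frac{\eta^5a^2}{4n^4}e^{-0.7\eta an}\ge n^{-10}e^{-0.7\eta an}\ge e^{-\eta an}.\qquad\blacksquare$$

The last two lemmas concern the instance (3), with a constant step size $\eta\in[\eta_\star,2/L_0]$.

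**Lemma 3.** *Every iterate is sparse and satisfies $\|\mathbf y\|_\infty\le6H$ and $\|\mathbf y\|_1\le18nH$.*

*Proof.* We use induction on the number of steps, so (10) and (11) hold at all earlier steps. Nonnegativity is preserved because $\eta(\mu+4M)\le1$.

Let $E(s)=s$ on $[0,1]$, and $E(s)=e^{s-1}$ for $s\ge1$. Then $E(s)\ge s$, and $\log E$ is concave with derivative $1/p$. Hence $E(s+\eta\gamma_Sp(s))\le e^{\eta\gamma_S}E(s)$. A seed $\sigma_S$ is nonzero only if $y_S<1$. In that case $y_S^+\le\frac32$, and $E'\le2$ on $[0,\frac32]$. Therefore

$$E(y_S^+)\le e^{\eta\gamma_S}E(y_S)+2\sigma_S.$$

Each step plants at most one nonzero seed, of size at most $n^{-2}$. By (11), the sum of $\gamma_S$ over any part of an epoch is at most $\frac54(n-m)\le n$. Over a complete epoch, it is at most $n-Mm\le-3n$.

Unroll the recursion from $\mathbf y=\mathbf 0$. Suppose $j\ge1$ complete epochs lie between the epoch of a seed and the current epoch. That seed contributes at most $2n^{-2}e^{\eta n(2-3j)}\le2n^{-2}e^{-\eta nj}$. All such seeds, over all coordinates, contribute at most $1$ in total.

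The remaining seeds come from the current or the previous epoch, and they affect at most $2n$ coordinates. Hence $\sum_Sp(y_S)\le2n+1\le3n$, which proves sparsity.

Each of these recent seeds contributes at most $2n^{-2}e^{2\eta n}$. So $E(y_S)\le2e^{2\eta n}$, and $y_S\le3\eta n$. Also, (10) gives $y_S^+\le(1-\eta\mu)y_S+2\eta$, so $y_S\le2/\mu$. Together these bounds give $y_S\le6H$. Finally, $y_S\le6H\,p(y_S)$, and summing gives $\|\mathbf y\|_1\le18nH$. $\blacksquare$

**Lemma 4.** *In every epoch, $V(\mathbf y(t))\ge nH/200$ for all $t\ge4n/5$.*

*Proof.* There are at least $n/9$ integers $\tau\in[n/2,5n/8]$, and their sets $S_\tau$ are distinct. Fix one such $\tau$, and let $S=S_\tau$. By (5), (10) and (11), every step from time $\tau$ onward satisfies

$$y_S^+\ge\Phi(y_S)+\sigma_S,\qquad\Phi(s)=(1-\eta\mu)s+\tfrac34\eta\,p(s).$$

The map $\Phi$ is increasing, and $\Phi(s)\ge(1+\eta/2)s\ge e^{\eta/3}s$ on $[0,1]$.

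If $y_S(\tau)\le\frac12$, Lemma 2 gives $y_S(\tau+1)\ge e^{-\eta n/100}$. Otherwise $y_S(\tau+1)\ge\frac12$. In either case, $y_S$ reaches $1$ within $\lceil n/30\rceil$ further steps, and hence by time $2n/3$. It then stays at least $1$ until the end of the epoch, and satisfies $y_S^+\ge(1-\eta\mu)y_S+\frac34\eta$.

By any time $t\ge4n/5$, at least $n/8$ such steps have occurred. So

$$y_S(t)\ge\tfrac34\sum_{0\le j<n/8}\eta(1-\eta\mu)^j\ge\tfrac{3}{32}H.$$

Since $U(s)\ge s/2$ for $s\ge1$ and the iterate is sparse, $V(\mathbf y(t))\ge\frac n9\cdot\frac{3H}{64}\ge\frac{nH}{200}$. $\blacksquare$
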